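# A collective rhythm with logarithmic period in fully connected networks of anti-leaky and leaky neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inhibitory networks usually owe their rhythms to delays or synaptic time constants. Here we show that the microscopic instability of the neurons can set the period instead. We study the mixed networks of leaky (LIF) and anti-leaky (XIF) integrate-and-fire neurons of Manz, Goedeke and Memmesheimer, with all-to-all coupling, identical neurons of each type and pulses of fixed size. There is neither delay nor noise. We assume that the LIF neurons recover slowly enough from a pulse and that an explicit interval map satisfies a mixing condition, and we verify both assumptions for the original neuron parameters. For $N$ XIF neurons with independent uniform initial voltages and any $\alpha<1/2$, we prove that with probability tending to one the network runs through $N^\alpha$ cycles, each of duration $(1+o(1))\lambda^{-1}\ln N$. Here $\lambda$ is the Lyapunov exponent of a silent XIF neuron. A typical cycle depolarizes a macroscopic fraction of the XIF neurons, but only of order $\ln N$ of them spike. The LIF neurons, however numerous, send a vanishing fraction of the spikes. We also determine the average spike rate and voltage distribution during these cycles. The rhythm is absent if the limit $N\to\infty$ is taken at fixed time.

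## I. Introduction

Populations of inhibitory neurons often oscillate collectively while each neuron spikes only rarely. In the standard explanation, inhibition arrives with a lag, and a synaptic time scale determines the period [1,2]. Sparse random connectivity can sustain oscillations without such a lag [3].

Identical integrate-and-fire neurons with instantaneous all-to-all coupling are usually simpler. Their behavior is governed by the curvature of the rise function, the time course of the voltage without input [4]. For pulses that scale inversely with the network size, Mauroy and Sepulchre proved a dichotomy in the continuum limit, under technical assumptions [5]. With inhibition, a concave rise function leads to an asynchronous state and a convex one to synchrony in finite time.

The curvature also governs microscopic stability. Inhibitory networks of concave leaky integrate-and-fire (LIF) neurons are stable against small perturbations, even if they spike irregularly [6,7]. Manz, Goedeke and Memmesheimer added convex "anti-leaky" (XIF) neurons to such networks and found about one positive Lyapunov exponent for each [8]. To keep the XIF voltage from running away, they let it ignore inputs that arrive below the reset potential. Their randomly diluted networks spike asynchronously. They remark that spiking becomes more regular as the connectivity gets denser.

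A Lyapunov exponent compares two nearby trajectories. We ask whether it can also be seen in the collective activity of a single unperturbed network. In the fully connected networks studied here it can: a population of $N$ XIF neurons generates a rhythm with period close to $\lambda^{-1}\ln N$. This is the time that the instability needs to magnify the voltage spacing of neighboring neurons from $1/N$ to order one.

Passage times that are logarithmic in a small quantity are well known from noisy heteroclinic cycles [9], including those of globally coupled oscillators [10,11]. There, noise keeps the passages from becoming ever longer. In our networks the input cutoff restores the spacing $1/N$ in every cycle, without noise.

We describe the model and two conditions on its parameters in the next section. Section III explains the mechanism and states the result, which holds for random initial voltages and the first $N^\alpha$ cycles, $\alpha<1/2$. Section IV proves it by following one cycle. Estimates for interval maps and further derivations are in the appendices.

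## II. Fully connected networks of XIF and LIF neurons

We use the neuron and synapse models of Ref. [8], with $N$ XIF neurons and any number $N_{\rm LIF}\ge0$ of LIF neurons. Time is measured in units of $1/\lambda$, where $\lambda=|\gamma_{\rm XIF}|$ is the strength of the anti-leak. Between spikes,

$$\dot V=V+A\quad\text{(XIF)},\qquad \dot V=\gamma\,(V_\infty-V)\quad\text{(LIF)},\tag{1}$$

with $A,\gamma>0$ and $V_\infty>1$. A neuron that reaches $1$ spikes and is reset to $0$. The spike lowers by $c$ the voltage of every other LIF neuron, and of every other XIF neuron whose voltage is positive. We assume $0<c<\min(1,A)$ and write $\theta=A+1$. If several neurons reach threshold together, only one spikes and the others are inhibited. XIF neurons take precedence, and then the lowest index.

Three travel times matter:

$$\Delta=\ln\frac{\theta}{\theta-c},\qquad \Delta_0=\ln\frac{A+c}{A},\qquad \Delta_L=\frac1\gamma\ln\frac{V_\infty-1+c}{V_\infty-1}.\tag{2}$$

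An XIF neuron needs the time $\Delta$ to rise from $1-c$ to $1$, and the longer time $\Delta_0$ to rise from $0$ to $c$. An LIF neuron needs $\Delta_L$ to rise from $1-c$ to $1$. Our first condition is needed only if LIF neurons are present:

**(L)** $\Delta_L>\Delta_0$.

After a spike all voltages are at most $1-c$. Consecutive network spikes are therefore at least $\Delta$ apart, and a spike that follows its predecessor within $\Delta_0$ comes from an XIF neuron.

An XIF voltage that lies in $[-c,0]$ after one spike lies there again after the next, if the interval $u$ between them is at most $\Delta_0$. In the coordinate $x=(V+c)/c$ it is mapped according to

$$x\mapsto e^u x+(e^u-1)\frac{A-c}{c}\pmod 1.\tag{3}$$

For $u=\Delta$ this is

$$T(x)=\beta x+\omega\pmod 1,\qquad \beta=\frac{\theta}{\theta-c},\quad \omega=\frac{A-c}{\theta-c}.\tag{4}$$

The map has a single discontinuity, at $d=1/\theta$, where we leave it undefined. Let $n_0$ be the smallest integer with $\beta^{n_0}>2$. Our second condition is:

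**(M)** The orbits of $0$ and $1$ avoid $d$ during the first $n_0$ steps, and every nonempty open interval $I\subset(0,1)$ satisfies $T^n(I)=(0,1)$ for some $n$.

This is a genuine restriction, since maps of the form (4) have parameter windows in which they are not transitive [12].

The parameters of Ref. [8] correspond to $A=V_\infty=2$, $c=0.2$, $\gamma=1.69$ and $1/\lambda=10$ ms. They give $\Delta\approx0.069$, $\Delta_0\approx0.095$ and $\Delta_L\approx0.108$, so (L) holds. We verify (M) in App. B. The results below extend to all sufficiently nearby parameters, see App. A.

We start the network at a spike. At $t=0^-$ one XIF neuron is at threshold, and the other XIF voltages are independent and uniform on $[0,1]$. The LIF voltages are arbitrary fixed numbers not exceeding $1$. There is no other randomness.

## III. Network rhythm and membrane potential distribution

### A. Mechanism

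We first give an intuitive picture. Initially the highest XIF voltages are about $1/N$ apart. Each spike pushes the next candidate back to almost exactly $1-c$, so the network spikes at intervals close to $\Delta$. Because $\Delta<\Delta_0$, this train traps all XIF neurons that are below the reset. It drives most of the others there as well.

Meanwhile the spacing at the top grows like $e^t/N$. At $t\approx\ln N$ the supply of candidates runs out and the volley ends. The trapped population then rises to threshold together. During the volley, the map (4) has spread it over $[-c,0]$ with a density that jumps to zero at the upper edge. Its highest voltages are therefore again about $1/N$ apart, and the process repeats.

### B. Duration and amplitude of the cycles

To delimit the cycles, we follow the upper envelope $E(t)$ of the trapped population. It starts at $E(0)=0$, obeys the XIF equation between spikes, and changes at each network spike according to

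$$E\mapsto\max(E-c,0).\tag{5}$$

When $E$ reaches $1$ we reset it to $0$. We call these times *onsets* and denote them by $s_1<s_2<\dots$, with $s_0=0$. Cycle $k$ is the interval $[s_k,s_{k+1})$. As a macroscopic observable we use the fraction $R(t)$ of XIF neurons with voltage above $c$.

Throughout, $\ell=(\ln N)^{2/3}$, and $C$ denotes constants that may change from line to line. Constants and error terms depend on the neuron parameters, $c$ and $\alpha$. They do not depend on the number or the initial voltages of the LIF neurons.

**Theorem.** *Assume (L), (M) and the initial conditions of Sec. II, and fix $0<\alpha<1/2$. For large $N$ there are an event $\mathcal G$ of probability at least $1-N^{\alpha-1/2+o(1)}$ and nonnegative random variables $Y_k$, $-1\le k<N^\alpha$, with*

$$Y_k\le C\ell\ \text{ on }\mathcal G,\qquad P(\mathcal G,\ Y_k>y)\le Ce^{-y^2/C}\quad(y\ge0),\tag{6}$$

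*such that on $\mathcal G$ every cycle $0\le k<N^\alpha$ has the following properties.*

*(a) Its duration satisfies*

$$|s_{k+1}-s_k-\ln N|\le Y_{k-1}+Y_k.\tag{7}$$

*(b) The XIF population is depolarized at the onset and then collapses:*

$$R(s_k^-)\ge e^{-Y_{k-1}},\qquad R(t)\le e^{Y_{k-1}-(t-s_k)}+N^{-1/4}\quad\text{for }s_k\le t\le s_{k+1}-Y_k.\tag{8}$$

*(c) No LIF neuron spikes in $[s_k,s_{k+1}-Y_k]$. Every spike in $[s_k,s_{k+1}-Y_k-\ell]$ is followed by an interval of length between $\Delta$ and $\Delta+e^{-\ell/2}$.*

Thus a given cycle deviates from $\ln N$ only by an amount of order one, and the height of its peak in $R$ does not vanish as $N$ grows. If we instead let $N\to\infty$ at fixed time, we see only the first volley, a periodic spike train that never ends.

An infinitesimal perturbation of an XIF neuron that has not yet spiked grows exactly like $e^t$ and affects no other neuron. This applies to all but $o(\sqrt N)$ XIF neurons throughout the cycles considered. In physical units the rhythm therefore obeys

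$$\text{period}\times\text{Lyapunov exponent}=(1+o(1))\ln N.\tag{9}$$

### C. Spike rate and voltage distribution

By (a) and (c), each of these cycles contains $(1+o(1))\ln N/\Delta$ spikes. The average rate of the whole network tends to $1/\Delta$. The LIF neurons send at most $C\ell$ spikes per cycle, a vanishing fraction even when they outnumber the XIF neurons by any factor. Some condition like (L) is necessary for this: if $\Delta_L<\Delta$, a large LIF population can suppress the rhythm altogether, see App. D.

The voltage statistics are also explicit. Take the empirical distribution of $x=(V+c)/c$ over the XIF neurons directly after a spike, and average it over all spikes of the cycles $k<N^\alpha$. Under the assumptions of the theorem, this average converges weakly, in probability, to the distribution on $[0,1]$ with density

$$p(x)\propto\sum_{n\ge0}\beta^{-n}\left[\mathbf 1_{\{x<T^n(1^-)\}}-\mathbf 1_{\{x<T^n(0^+)\}}\right],\tag{10}$$

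see App. C. This is Parry's invariant density of the map (4) [13,14].

## IV. Dynamics of a single cycle

We now prove the theorem. All statements hold for sufficiently large $N$ and up to events of probability zero.

### A. Conditioning on the spike train

We call an XIF neuron *fresh* until its first spike. The neuron that starts at threshold does not count as fresh. A *probe* is a point that moves like an XIF neuron receiving all network spikes and is deleted when it reaches $1$. We start probes from $[0,1]$ with unit density. Let $q_t$ be the voltage density of those that survive until $t$, and let $m_t=\int q_t$.

The *history* up to $t$ consists of the spike times and their senders. A given history occurs exactly when each neuron, driven by the spikes assigned to the others, sends the spikes assigned to itself. This is a separate condition on each initial voltage. For a fresh neuron it only says that its probe survives.

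Given the history up to a stopping time $t$, the fresh neurons are therefore independent with density $q_t/m_t$. Since probes cross the threshold with speed $\theta$, spikes of fresh neurons have a conditional intensity of at most

$$N\theta\,q_t(1^-)/m_t.\tag{11}$$

The density $q_t$ is a step function. To track its jumps we use individually labeled probes, called *marks*. We start with marks at $0$ and $1$, and add marks at $-c$, $0$ and $1-c$ after every spike. Then $q_t$ is constant between neighboring marks. Moreover, each XIF neuron that has spiked sits on the mark created at its last reset.

We write $\operatorname{Var}$ for total variation on the real line. Restricting a nonnegative function of compact support to an interval does not increase its variation. Hence $\operatorname{Var}q_t$ does not increase between spikes. At a spike it at most doubles, since $q_t$ is cut into two parts and one is shifted.

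Put $\delta=N^{-\alpha-1/2}$. We call the onset $s_k$ *good* if:

1. Just before $s_k$ there is exactly one mark in $[1-\delta,1]$. It lies at $1$ and carries an XIF neuron, which spikes at $s_k$.
2. The constant value $h_k$ of $q_{s_k^-}$ on $(1-\delta,1)$ satisfies $e^{-C_0\ell}\le h_k\le\operatorname{Var}q_{s_k^-}\le e^{C_0\ell}$.
3. We have $s_k\le2k\ln N$ and $1-m_{s_k}\le kN^{-1/2}$.

The constant $C_0$ is fixed in Sec. IV D. The other constants of this section do not depend on it. The onset $s_0$ is good.

Until Sec. IV E we condition on the history up to a good onset $s=s_k$, $k<N^\alpha$. We write $h=h_k$ and

$$t_*=s+\ln(Nh)=s+(1+o(1))\ln N.\tag{12}$$

We will show that the cycle ends near $t_*$ and that the next onset is good with high probability.

### B. Regular spiking during the volley

By Eq. (5), a probe or XIF neuron at or below $E$ stays so until the cycle ends, and cannot reach threshold earlier. We call the others *leading*. They have positive voltage and so receive every pulse.

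The *depth* of a probe or XIF neuron is $1-V(s^-)$. The voltage difference of two leading probes is their depth difference multiplied by $e^{t-s}$. In particular, probes are deleted in order of depth. Let $D(t)$ be the largest depth deleted in $[s,t]$, with $D(s)=0$. The leading probes at time $t$ have depths in an interval that starts at $D(t)$. Their voltages lie in $(0,1)$, so this interval is contained in

$$\big(D(t),\,D(t)+e^{-(t-s)}\big].\tag{13}$$

Let $\tau$ be the earliest of $s_{k+1}$, $s+2\ln N$ and the time at which $D$ reaches $\delta/2$. Before $\tau$ there have been $O(N^\alpha\ln N)$ spikes in total, so at least $N/2$ neurons are fresh. The mass deleted in the present cycle is at most $h\delta\le N^{-1/2}$, so $m_t\ge1/2$. By property 1, all XIF spikes in $(s,\tau)$ come from fresh neurons.

Set $g=(\ln N)^2/(Nh)=N^{-1+o(1)}$. Let $\mathcal A$ be the event that every subinterval of $(0,\delta]$ of length $g$ contains the depth of a neuron that is fresh at time $s$. There are at most $N$ consecutive cells of length $g/2$ in $(0,\delta]$, and each is empty with probability at most $e^{-Nhg/4}$. Thus

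$$P(\mathcal A^c)\le Ne^{-(\ln N)^2/4}.\tag{14}$$

At most $C\ln N$ neurons spike in $[s,\tau)$. On $\mathcal A$ this gives $D(t)\le Cg\ln N<\delta/4$ for $t<\tau$, and hence $\tau=\min(s_{k+1},s+2\ln N)$.

Take the constant $\eta\in(0,\Delta_0-\Delta)$ from App. A, and call an interval between spikes *regular* if it is at most $\Delta+\eta$. Let $t_0=s<t_1<\dots$ be the spike times, and let $\sigma$ be the first of them that is followed by an irregular interval. Up to and including $\sigma$, all spikes come from XIF neurons and leave $E=0$, so the cycle has not ended. Define $\kappa\in(0,1-c)$ by

$$\ln\frac{\theta}{\theta-c-\kappa}=\Delta+\eta.$$

Consider a spike $t_j\le\sigma$. Its sender has depth $D(t_j)$. Suppose that another neuron has depth $D(t_j)+we^{-(t_j-s)}$ with $0<w\le\kappa$. If we compute its trajectory ignoring the cutoff, its voltage after $t_j$ is $1-c-w>0$. This trajectory was also positive after each of $t_0,\dots,t_{j-1}$, because a regular interval followed by a pulse maps nonpositive voltages to nonpositive ones. It is therefore the true trajectory, and

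$$t_{j+1}-t_j\le\ln\frac{\theta}{\theta-c-w}\le\Delta+\eta.\tag{15}$$

On $\mathcal A$ and for $t_j\le t_*-\ell$, such a neuron exists with $w\le(\ln N)^2e^{-\ell}$. By induction on $j$,

$$\sigma>t_*-\ell,\qquad \Delta\le t_{j+1}-t_j\le\Delta+e^{-\ell/2}\quad\text{for }t_j\le t_*-\ell.\tag{16}$$

Now let $t_*-\ell\le t_j<\tau$ and $t_j\le\sigma$, an event that is determined by the history up to $t_j$. The depths with $0<w\le\kappa$ lie in $(0,\delta)$ and carry the mass $\kappa e^{t_*-t_j}/N$. Given the history, the probability that they contain no fresh neuron is at most $\exp(-\kappa e^{t_*-t_j}/2)$. Summing over spikes, which are at least $\Delta$ apart, yields for $y\ge0$

$$P(\mathcal A,\ \sigma<t_*-y)\le\sum_{i\ge0}\exp\!\left(-\tfrac\kappa2e^{y+i\Delta}\right)\le Ce^{-y^2}.\tag{17}$$

### C. End of the volley

The LIF neurons cannot hold the envelope down. An LIF spike comes at least $\Delta_L$ after the preceding spike. It therefore leaves $E$ higher than that spike did, by at least

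$$\zeta=A(e^{\Delta_L}-1)-c>0,\tag{18}$$

where positivity is condition (L). So at most $1/\zeta$ LIF spikes occur in a row within a cycle. A stretch without spikes ends the cycle after at most $\ln(\theta/A)$. Each XIF spike uses up a leading neuron. Consequently, if $Z$ leading neurons remain at some time, the cycle ends within a further time $C(Z+1)$.

Let $y$ be an integer with $1\le y\le\lceil\ell\rceil$, and suppose $\tau>t_*+y$. By Eq. (13), the leading depths at time $t_*+y$ form a subinterval of $(0,\delta)$ of length at most $e^{-y}/(Nh)$. All leading neurons are thus fresh. Given the history, their number $Z$ is binomial with mean at most $2e^{-y}$. A union bound over sets of $y$ neurons gives $P(Z\ge y)\le(2e^{-y})^y$, and so

$$P(\mathcal A,\ s_{k+1}>t_*+Cy)\le(2e^{-y})^y.\tag{19}$$

Let $\mathcal B$ be the event that $\mathcal A$ occurs and $s_{k+1}\le t_*+C\lceil\ell\rceil$, with the constant of Eq. (19). Since $\ell^2=(\ln N)^{4/3}$, its complement has a probability smaller than any power of $1/N$. On $\mathcal B$ we have $\sigma<s_{k+1}=\tau$. We define

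$$X_k=\max(1,\ t_*-\sigma,\ s_{k+1}-t_*).$$

Equations (16), (17) and (19) give

$$X_k\le C\ell\ \text{ on }\mathcal B,\qquad P(\mathcal B,\ X_k>y)\le Ce^{-y^2/C}.\tag{20}$$

### D. Renewal of the population's upper edge

On $\mathcal B$, the cycle lasts at most $2\ln N$ and deletes a mass of at most $N^{-1/2}$. The next onset thus has property 3.

We turn to property 2. Appendix A shows that $C_1\ln(2+\operatorname{Var}q_{s^-})$ regular intervals suffice to restore fixed bounds on the density. This number is $O(\ell)$, whereas by Eq. (16) at least $\ln N/(2\Delta_0)$ regular intervals precede $\sigma$. Hence

$$\operatorname{Var}q_{\sigma^+}\le C_1,\qquad q_{\sigma^+}\ge1/C_1\ \text{ on }[-c,0].\tag{21}$$

The lower bound travels with the envelope:

$$q_t\ge e^{-(t-\sigma)}/C_1\ \text{ on }[E(t)-c,E(t)],\qquad\sigma<t<s_{k+1}.\tag{22}$$

Between spikes this follows because the flow stretches the interval and dilutes the density by the same exponential factor. A spike at $E\ge c$ shifts the whole interval by $-c$. A spike at $0<E<c$ leaves $[E-c,0]$ in place and moves $(0,E]$ to $(-c,E-c]$, and these two pieces fill $[-c,0]$.

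The rest of the cycle after $\sigma$ lasts at most $2X_k$ and contains at most $2X_k/\Delta$ spikes. Each at most doubles the variation. We obtain

$$q_{s_{k+1}^-}\ge e^{-CX_k}\ \text{ on }[1-c,1],\qquad \operatorname{Var}q_{s_{k+1}^-}\le e^{CX_k}.\tag{23}$$

By Eq. (20), a suitable choice of $C_0$ now gives property 2, once property 1 is established.

For property 1 we must keep old marks away from the new edge. Call a spike *resonant* if just before it some mark lies within $\delta$ of $0$ or $c$. For $t_*-\ell\le t<\tau$, the probes next to threshold are leading and have depth below $\delta$. So $q_t(1^-)\le he^{-(t-s)}$, and the intensity (11) is at most $2\theta e^\ell$.

There are $O(N^\alpha\ln N)$ marks, and $[s,\tau)$ contains $O(\ln N)$ intervals between spikes. In each interval a mark spends a time $O(\delta)$ within $\delta$ of $0$ or $c$. Integrating the intensity over these times, the expected number of resonant spikes of fresh neurons in $[t_*-\ell,\tau)$ is at most

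$$Ce^\ell N^\alpha(\ln N)^2\,\delta=N^{-1/2+o(1)}.\tag{24}$$

Suppose that $\mathcal B$ occurs and there is no such spike. Let $t'\ge\sigma$ be the last spike of the cycle that leaves $E=0$. It follows its predecessor within $\Delta_0$, so it comes from an XIF neuron. That neuron is fresh, and the spike is not resonant. Directly after $t'$, the only mark in $[-\delta,0]$ is therefore the new one at $0$. It carries the sender and coincides with $E$ for the rest of the cycle.

Every later spike of the cycle leaves $E>\delta$. For an LIF spike this follows from Eq. (18). For an XIF spike it follows from non-resonance, since $E$ sits on a mark and exceeds $c$ before the spike. Such a spike thus maps no old mark from outside $[E-\delta,E]$ into this window. The three new marks lie outside it as well. Between spikes, distances grow. The window therefore contains only the mark at $E$ until $E$ reaches $1$, which is property 1.

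### E. Sequence of cycles

We have shown that after a good onset, with conditional probability at least $1-N^{-1/2+o(1)}$, the event $\mathcal B$ occurs and the next onset is good. A union bound shows that this happens for all $k<N^\alpha$ with probability at least $1-N^{\alpha-1/2+o(1)}$.

To pass from densities to neurons, consider at each spike of these cycles the fraction of fresh neurons above $c$ just before it and the fraction above $0$ just after it. By conditional independence and Hoeffding's inequality, each differs from its conditional mean by more than $N^{-1/3}$ with probability at most $2\exp(-N^{1/3})$. We exclude these deviations too and call the resulting event $\mathcal G$.

Set $X_{-1}=1$ and $Y_k=CX_k$ with a large constant $C$. Then Eq. (6) follows from Eq. (20). We have $|s_{k+1}-t_*|\le X_k$, and Eq. (23) for the preceding cycle gives $|\ln h_k|\le CX_{k-1}$. With Eq. (12) this proves (a). For $k=0$ the initial density satisfies the bounds (23) directly.

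The lower bound in (b) follows by integrating Eq. (23) over $[\max(c,1-c),1]$. The sampling error is negligible, because $e^{-CX_{k-1}}=N^{-o(1)}$. For the upper bound, a neuron above $c$ at a time $t\le\sigma$ was above $0$ after the last spike $t_j\le t$. The probe mass above $0$ was then at most $e^{-(t_j-s)}\operatorname{Var}q_{s^-}$, and $t-t_j<\Delta_0$. The sampling error and the neurons that are not fresh together contribute less than $N^{-1/4}$. Since $\sigma\ge s_{k+1}-2X_k$, this proves (b).

No LIF neuron spikes in $[s,\sigma]$, and $s_{k+1}-Y_k-\ell\le t_*-\ell$. So (c) follows from Eq. (16). This completes the proof. ∎

## V. Discussion

We have shown that in fully connected mixed networks satisfying (L) and (M), the instability of XIF neurons turns the granularity of the population into a macroscopic time scale. The input cutoff, introduced in Ref. [8] to keep neurons from switching off, has a second role here. It folds the silent population into a layer with a sharp edge and so prepares the next volley.

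The state resembles sparsely synchronized oscillations [1], in that few neurons spike per cycle. Its period, however, involves no synaptic time and has no finite limit for large networks. The continuum theory of Ref. [5] predicts that inhibition gathers convex neurons. With pulses of fixed size, we find that the gathered population discharges only of order $\ln N$ spikes and then re-forms. The input to each neuron is nearly periodic, so the Poisson-based rate theory used for diluted networks in Ref. [8] does not apply. The parameters that were tuned there to give both neuron types equal rates here let the XIF neurons send almost all spikes.

The theorem has clear limits. It covers $N^\alpha$ cycles with $\alpha<1/2$, during which most neurons never spike. It does not describe the infinite-time behavior of a network of fixed size. Beyond this horizon, Eq. (24) no longer excludes that previously active neurons return close to the edge. The theorem is asymptotic, and we have not estimated its constants or performed simulations. We also leave open what happens for random initial voltages when (M) fails or when $\Delta\le\Delta_L\le\Delta_0$.

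Finally, the proof uses that all XIF neurons are identical and receive the same spikes. We expect that noise or heterogeneity exceeding $1/N$ would replace the spacing in the logarithm, as for heteroclinic cycles [9–11]. Establishing this, and locating the dilution at which the asynchronous state of Ref. [8] takes over, would be natural next steps.

## Appendices

### A. Relaxation of the density below the reset

Assuming (M), we find $\eta\in(0,\Delta_0-\Delta)$ and $C_1$ with the following property. Suppose that the spikes $s=t_0<\dots<t_J$ have intervals in $[\Delta,\Delta+\eta]$, that $m_{t_J}\ge1/2$, and that $J\ge C_1\ln(2+\operatorname{Var}q_{s^-})$. Then the bounds (21) hold at $t_J^+$. We use the method of Lasota and Yorke [15], in the form familiar from perturbed and time-dependent maps [16,17].

*Variation.* Consider compositions of $n_0$ maps of the form (4), whose slopes and offsets may differ slightly from $\beta$ and $\omega$. Their intervals of continuity have lengths bounded below by some $w_0>0$.

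To see this, note that the left end of such an interval has the one-sided image $0$ at some step $i\le n_0$, and the right end has the image $1$ at some step $j\le n_0$. Step $0$ is included. For a short interval, $i\ne j$. If $i<j$, the right end lies at the discontinuity at step $j-1$, so a perturbed orbit of $0$ comes close to $d$ in fewer than $n_0$ steps. For small perturbations this contradicts the first part of (M). The case $j<i$ uses the orbit of $1$.

For $f\ge0$ and an interval of continuity $I$,

$$\operatorname{Var}(f\mathbf 1_I)\le2\operatorname{Var}_If+\frac2{w_0}\int_If,$$

where $\operatorname{Var}_I$ is the variation inside $I$. The composition divides the density by its slope, which exceeds a constant larger than $2$. We sum over $I$ and iterate, noting that a single map at most doubles the variation. For the density $f^{(n)}$ obtained after any $n$ such maps, this gives

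$$\operatorname{Var}f^{(n)}\le C\chi^n\operatorname{Var}f+C\int f,\tag{A1}$$

with a fixed $\chi<1$. We may take $\chi\ge e^{-\Delta}$.

Let $f_j$ be the restriction of $q_{t_j^+}$ to $[-c,0]$. Then $f_{j+1}$ is the image of $f_j$ under the map (3), plus the density $b_{j+1}$ of the probes that cease to lead at $t_{j+1}$. Both $b_j$ and the part of $q_{t_j^+}$ above $0$ are restrictions of a stretched copy of $q_{s^-}$ to an interval. Their variations are at most $e^{-j\Delta}\operatorname{Var}q_{s^-}$. Moreover, $\operatorname{Var}f_0\le2\operatorname{Var}q_{s^-}$, and the masses of $f_0$ and all $b_j$ sum to at most $1$. Applying Eq. (A1) to each contribution yields

$$\operatorname{Var}f_j\le C(j+2)\chi^j\operatorname{Var}q_{s^-}+C.\tag{A2}$$

For $j\ge C\ln(2+\operatorname{Var}q_{s^-})$, we therefore have $\operatorname{Var}f_j\le B$ with a constant $B$, while the part above $0$ has variation and mass at most $1/4$. This proves the variation bound in Eq. (21) and shows $\int f_j\ge1/4$. The constant $B$ remains valid when $\eta$ is decreased.

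*Lower bound.* Divide $[-c,0]$ into $M=\lceil8cB\rceil$ equal cells. The infima of $f_j$ on the cells sum to at least $M/(4c)-B\ge M/(8c)$. So $f_j\ge1/(8c)$ on one of them.

We now use the coordinate $x$ and choose $\varepsilon>0$ with $\beta(1-4\varepsilon)>1$. By (M), the image of the cell under some $T^n$ is $(0,1)$. By compactness, $[\varepsilon,1-\varepsilon]$ is covered by the interiors of the images of finitely many closed subintervals whose first $n$ steps avoid $d$. Compositions of $n$ sufficiently nearby maps are continuous and uniformly close to $T^n$ on these subintervals. Their images still cover $[2\varepsilon,1-2\varepsilon]$. One more step covers $(0,1)$, and so do all later steps, up to finitely many points.

There are only finitely many cells, so one $\eta$ and one number of steps $n_1$ work for all of them. Hence $f_{j+n_1}\ge e^{-n_1\Delta_0}/(8c)$ almost everywhere on $[-c,0]$. Taking $j=J-n_1$ proves the claim.

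These estimates are the only place where the proof of the theorem uses (M). They apply to all maps with slope and offset near $\beta$ and $\omega$. They therefore also hold for all $(A,c)$ near a pair that satisfies (M).

### B. Mixing for the parameters of Ref. [8]

For $A=2$ and $c=0.2$ we have $\beta=15/14$, $\omega=9/14$ and $d=1/3$. In the coordinate $z=588(x-1/3)\in(-196,392)$,

$$T(z)=\begin{cases}\beta z+392,&z<0,\\ \beta z-196,&z>0.\end{cases}\tag{B1}$$

For $0<z<196/\beta\approx182.9$, the first iterate is negative, the second exceeds $182$, and

$$T^3(z)=\beta^3z-1.\tag{B2}$$

This branch has the repelling fixed point $z_*=2744/631\approx4.35$.

Let $z_m=T^m(0^-)$. Then $z_1=392$, $z_2=224$, and Eqs. (B1) and (B2) give the following rounded values.

| $m$ | 3 | 6 | 9 | 12 | 15 | 18 | 21 | 24 | 27 | 28 | 31 | 34 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $z_m$ | 44 | 53.1 | 64.3 | 78.1 | 95.1 | 116.0 | 141.6 | 173.2 | 212.0 | 31.2 | 37.3 | 44.9 |

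Thus every $z_m$ with $1\le m\le34$ is negative or larger than $31$. Since $\beta^{34}<11$, the first $34$ images of $(-1,0)$ are the intervals $(z_m-\beta^m,z_m)$, and their closures avoid $0$. The orbit of the right endpoint $392$ is $z_1,z_2,\dots$. That of the left endpoint is $-196,182,-1$, followed by the points $z_m-\beta^m$. As $n_0=11$, this verifies the first part of (M).

Next we show that every open interval has an image containing $z_*$. Suppose that one does not. An interval grows until it contains the discontinuity $0$. Let $w$ be its length at that step, and keep the longer of its two parts, of length $w'\ge w/2$.

If this part is $(-w',0)$, none of its first $34$ images contains $0$, because the first such image would contain $(0,31)$ and hence $z_*$. When it next contains $0$, its length is at least $\beta^{35}w/2$.

If the part is $(0,w')$, then $w'\le z_*$. By Eq. (B2), its third image contains a subinterval of $(-1,0)$ of length $\min(1,\beta^3w')\ge w'/z_*$. When an image of this subinterval first contains $0$, its length is at least $\beta^{35}w/(2z_*)$.

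Since $\beta^{35}>11$, both cases give an interval around $0$ of length greater than $1.2\,w$. Repeating the argument produces unbounded lengths, a contradiction.

By Eq. (B2), the images of any neighborhood of $z_*$ under $T^{3n}$ contain $(-1,224)$ for all large $n$. Furthermore, $T((0,224))=(-196,44)$ is again a neighborhood of $z_*$. So all sufficiently late images contain $(-1,224)$, whatever the number of steps modulo $3$. They then also contain $(-196,44)$ and $T((-196,0))=(182,392)$. These three intervals cover $(-196,392)$, which verifies the second part of (M).

### C. Average voltage distribution

We work on $\mathcal G$ and in the coordinate $x$. Call a spike $t_j$ of a cycle *central* if $s+\ell^{5/4}\le t_j\le t_*-\ell$. All but a fraction $o(1)$ of the spikes are central. Uniformly over these spikes, App. A and Eq. (16) show that $f_j$ has bounded variation and mass $1-o(1)$, that $b_{j+1}$ has mass $o(1)$, and that $t_{j+1}-t_j=\Delta+o(1)$.

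In particular the $f_j$ are uniformly bounded. For every continuous function $\varphi$ on $[0,1]$, we therefore have

$$\int\varphi f_{j+1}-\int(\varphi\circ T)f_j=o(1).$$

Let $F_N$ be the average of the $f_j$ over all central spikes. Summing this relation within each cycle gives $\int(\varphi-\varphi\circ T)F_N=o(1)$.

The $F_N$ have uniformly bounded variation, so they lie in a compact subset of $L^1$. Every limit point is an invariant probability density of $T$. A piecewise $C^2$ expanding interval map with a single break point has only one such density [18], and for the map (4) it is given by Eq. (10) [13,14]. Hence $F_N\to p$.

Finally, as in Sec. IV E, Hoeffding's inequality replaces the integral of any fixed bounded continuous function against $q_{t_j^+}/m_{t_j}$ by its average over the fresh neurons, simultaneously for all spikes. The other XIF neurons form a vanishing fraction. This proves the statement of Sec. III C.

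### D. Suppression of the rhythm by fast LIF neurons

Suppose $\Delta_L<\Delta$. For a trial interval $u\ge\Delta_L$, define

$$W_0=0,\qquad W_{i+1}=V_\infty-(V_\infty-W_i)e^{-\gamma u}-c.$$

The sequence increases strictly to $V_\infty-c/(1-e^{-\gamma u})$. This limit equals $1-c$ at $u=\Delta_L$ and exceeds it at $u=\Delta$. For every sufficiently large $N_{\rm LIF}$, continuity thus gives some $u\in(\Delta_L,\Delta)$ with $W_{N_{\rm LIF}}=1-c$.

Start the LIF neurons at $W_i+c$, $0\le i<N_{\rm LIF}$. After the spike at $t=0$ their voltages are $W_i$, and they spike in turn at intervals $u$. An XIF neuron needs at least $\Delta>u$ to reach threshold after a spike, so none ever spikes again. The envelope returns to $0$ at every spike, and there is no further onset.
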